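# A Chord Proof That Optimal Exploration Is Lazy or Immediate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Pasquini, Colin and Hjalmarsson reduced the design of exploration in scalar, static, non-linear optimization to the choice of a finite sequence of variances. They showed that, for a non-negative, increasing and convex information function, an optimal sequence either vanishes (lazy exploration) or is non-zero only at the first time instant (immediate exploration). They also gave a sufficient condition for the second case. Their proof sorts the variances and then compares Karush–Kuhn–Tucker multipliers. This note proves the full theorem in a few lines by bounding the information function by one of its chords. The proof needs no auxiliary lemma and no multipliers, and the information function need not be differentiable or monotone.

## I. Introduction

A controller that learns from its own data pays both for the error in its model and for the excitation that reduces this error. Regret measures the two costs together. For the linear quadratic regulator with unknown dynamics, the best growth rate of the regret over a horizon $T$ is $\sqrt T$ [1], and it can be reached with an excitation whose variance decays over time [2]. When the horizon is fixed in advance, several studies favour exploring at the start instead. Forgione, Bombois and Van den Hof [3] observed this numerically in a batch setting. Colin, Hjalmarsson and Bombois [4] proved it for a regret model in which the information is affine in the decision variables.

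Wang, Pasquini, Colin and Hjalmarsson [5] obtained the corresponding result for static non-linear problems, where the information gained at each instant is a convex function of the exploration variance. More recently, Gradina [6] treated information proportional to the variance, with a cap on each variance, and showed by an ordering argument that it is optimal to fill the caps as early as possible and then stop. There the information depends only on the accumulated variance, which is false for a non-linear information function. For general convex functions, the only earlier proof we know is the one in [5], based on the Karush–Kuhn–Tucker (KKT) conditions.

This note gives a simpler proof of [5, Theorem 1]. Any sequence that explores after the first instant is shown to be strictly worse than one of two explicit competitors: no exploration, or the same total variance spent at once. The ingredients have earlier sources. Moving exploration forward in time is the idea behind [5, Remark 2 and Lemma 1] and [6]. The chord estimate is the standard step in the proof of Petrović's inequality for convex functions [7]. The contribution here is the observation that this estimate replaces both the sorting and the multiplier analysis. No result from these papers is used in the proof.

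## II. Problem statement

We recall the setting of [5]. The goal is to find the scalar input $u_0^*=U(\theta_0)$, where $U(\theta)=\arg\min_u\Phi(u,\theta)$ and the scalar parameter $\theta_0$ is unknown. The available measurements are

$$y_t=h(u_t,\theta_0)+e_t,$$

where $e_t$ is zero-mean white Gaussian noise of variance $\sigma^2$. Given an estimate $\hat\theta_t$ formed from earlier data, the input is

$$u_t=U(\hat\theta_t)+\sqrt{x_t}\,\bar\alpha_t,$$

where $\bar\alpha_t$ is white noise with a fixed distribution of zero mean and unit variance. The variances $x_t\ge0$ are chosen to keep the regret $\sum_{t=1}^T\mathbb E[\Phi(u_t,\theta_0)-\Phi(u_0^*,\theta_0)]$ small over a horizon $T\ge2$.

## III. Regret approximation

Using Taylor expansions, an idealized efficient estimator and a lower bound on the Fisher information, [5] replaces the scaled regret by the design criterion $1/i_0+C(x)$. Here $x=[x_1,\dots,x_{T-1}]$ and

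$$C(x)=\sum_{t=1}^{T-1}\frac1{D_t(x)}+\sum_{t=1}^{T-1}x_t,\qquad D_t(x)=i_0+\sum_{s=1}^t i(x_s).\tag{1}$$

The constant $i_0>0$ is the scaled prior information, and $D_t(x)$ is the information available after time $t$. The information function is

$$i(z)=\frac{1}{\sigma^2U'(\theta_0)^2}\,\mathbb E\Big[\Big(\frac{\partial h}{\partial\theta}\big(u_0^*+\sqrt z\,\bar\alpha_1,\theta_0\big)\Big)^2\Big].$$

These approximations only motivate (1). The theorem, here as in [5], is an exact statement about $C$ for a general function $i$.

**Example 1** (from [5]). Let $\Phi(u,\theta)=u^2+2(\theta+1)u$, $h(u,\theta)=\theta u^2$ and $\sigma^2=1$, and let $\bar\alpha_t=\pm1$ with equal probability. Then $u_0^*=-(\theta_0+1)$ and $i(z)=z^2+6(u_0^*)^2z+(u_0^*)^4$.

## IV. Theoretical result

For $z\ge0$, write $p_z=[z,0,\dots,0]\in\mathbb R^{T-1}$.

**Definition 1** ([5]). The vector $p_0=0$ is the *lazy* excitation. The vectors $p_z$ with $z>0$ are the *immediate* excitations.

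Throughout, $i'(0)$ denotes the right derivative at zero. For convex $i$ it exists in $[-\infty,\infty)$, because $(i(z)-i(0))/z$ is non-decreasing in $z>0$.

**Theorem 1.** *Let $i_0>0$, and let $i:[0,\infty)\to[0,\infty)$ be convex. Then every minimizer $x^*$ of $C$ over $[0,\infty)^{T-1}$ is lazy or immediate. If, in addition,*

$$\sum_{t=1}^{T-1}\frac{i'(0)}{[i_0+t\,i(0)]^2}>1,\tag{2}$$

*then $x^*$ is immediate.*

*Proof.* See the Appendix.

**Remark 1.** Theorem 1 contains [5, Theorem 1], which also assumes that $i$ is increasing. The proof in [5] first shows by repeated swaps that the optimal variances are ordered. It then writes down the KKT system, compares the derivatives $i'(x_k^*)$, deduces strict inequalities between the multipliers, and applies complementary slackness. This requires $i$ to be differentiable at the optimal variances. In the Appendix, the single inequality (3) takes the place of these steps, and the only derivative used is the one appearing in (2).

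**Remark 2.** The statement in [5] takes a minimizer as given, and one always exists. A convex $i$ is continuous on $(0,\infty)$, and it is upper semicontinuous at $0$ since $i(z)\le(1-z)i(0)+z\,i(1)$ on $[0,1]$. Hence $C$ is lower semicontinuous. As $C(x)\ge\sum_tx_t$, the feasible set $\{x:C(x)\le C(0)\}$ is compact, and $C$ attains its minimum there.

## V. Example (continued)

By Theorem 1, it suffices to compare the vectors $p_z$. In Example 1, take $\theta_0=-1$ and $i_0=1$. Then $i(z)=z^2$ and

$$C(p_z)-C(0)=\frac{z\,\big(z^2-(T-1)z+1\big)}{1+z^2}.$$

There are three cases.

- For $T=2$, the difference is positive for all $z>0$, so only the lazy excitation is optimal.
- For $T=3$, it equals $z(z-1)^2/(1+z^2)$, so both $0$ and $p_1$ are optimal. Minimizers need not be unique, which is why Theorem 1 is stated for every minimizer.
- For $T\ge4$, it is negative at $z=1$, so every minimizer is immediate. Since $i'(0)=0$, condition (2) is not necessary.

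## VI. Conclusion

The lazy-or-immediate theorem of [5] follows from the fact that a convex function lies below its chord. If the chord over the total variance rises, it is better to spend that variance at the first instant. If it does not rise, it is better to spend nothing. The sufficient condition for immediate exploration says that a small initial pulse improves on the lazy excitation.

## Appendix

### Proof of Theorem 1

Let $x$ be feasible and neither lazy nor immediate, so that $S:=x_1+\dots+x_{T-1}>x_1\ge0$. Let $m=(i(S)-i(0))/S$ be the slope of the chord of $i$ over $[0,S]$. Each $x_s$ lies in $[0,S]$, so convexity gives $i(x_s)\le i(0)+mx_s$. Summing over $s\le t$,

$$0<D_t(x)\le D_t(0)+m\,(x_1+\dots+x_t),\qquad t=1,\dots,T-1.\tag{3}$$

- If $m\le0$, then $D_t(x)\le D_t(0)$ for all $t$, so $C(x)\ge C(0)+S>C(0)$.
- If $m>0$, then $D_t(x)\le D_t(0)+mS=D_t(p_S)$ for all $t$, strictly for $t=1$ because $x_1<S$. Since $x$ and $p_S$ have the same sum, $C(x)>C(p_S)$.

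In both cases $x$ is not a minimizer, which proves the first claim.

Now assume (2), so that $0<i'(0)<\infty$. The function

$$z\mapsto C(p_z)=z+\sum_{t=1}^{T-1}\frac1{i_0+(t-1)\,i(0)+i(z)}$$

has right derivative $1-\sum_{t=1}^{T-1}i'(0)/[i_0+t\,i(0)]^2<0$ at $z=0$. Thus the lazy excitation is not a minimizer, and by the first claim every minimizer is immediate. $\blacksquare$
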